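\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\smallskip\noindent{\bfseries #1}}

\title{The Computational Limits of Coordinated Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online multi-task learning in which $K$ tasks, with $d$ parameters each, arrive in arbitrary order and are related by known convex constraints. Independent learners have regret $O(\sqrt{TK})$, while the minimax regret $\sqrt{TD}$ under the constraints can be far smaller. We determine how much of this benefit a polynomial-time coordinator can guarantee when the constraints form an explicit linear program. Under the planted clique conjecture, the best guarantee is $\sqrt{T}\min\{K^{1/2},(DKd)^{1/4}\}$, up to an arbitrarily small loss in the exponent. In particular, there are linear programs with minimax regret $O(\sqrt{T\log K})$ on which efficient coordination improves on independent learning by at most a constant factor. This is so although optimizing over the constraints and projecting onto them take polynomial time. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we show that no efficient algorithm is always within a constant factor of the minimax regret. In contrast, for $m$ two-sided constraints, a weighted projection is optimal up to a factor $O(\sqrt{\log m})$.
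\end{abstract}

\section{Introduction}
Related learning tasks should be easier to learn together than apart. \citet{hirnschall} formalized this for online learning. Each task has its own learner, one task is active per round, and a convex set $S^*$ lists the admissible joint parameters. Their algorithm \textsc{CoOL} coordinates the learners by weighted projections onto $S^*$. It outperforms independent learners in experiments, but its general regret bound is the $O(\sqrt{TK})$ that independent learners already achieve.

The question behind that work is how an \emph{efficient} algorithm can exploit a \emph{generic} convex structure. Without a limit on computation, mirror descent with a suitable regularizer is essentially optimal \citep{srebro,gatmiry}, but the known general construction takes exponential time. In this paper, we show that under standard complexity assumptions this obstacle cannot be removed, and we find the exponent of the resulting loss.

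\subsection{Motivating applications}
\runin{Similar users.} Personalized predictors are often tied together by shared parameters, or by bounds such as $\norm{w_z-w_{z'}}\le r$. These constraints are two-sided: each bounds the norm of a linear function of the parameters.

\runin{Preferences and flows.} The triangle inequalities that \citet{hirnschall} impose on switching costs are one-sided. So are orderings, budgets and flow constraints. Such knowledge is naturally written as a linear program, and one would like a solver that turns any such program into a near-optimal coordinator.

We show that such a solver exists for the first kind of constraint, but not for the second.

\subsection{Our Approach}
The usual way to prove that learning is hard is to make it hard to find a good comparator. Here a linear program finds the best comparator. Nor can we hide $S^*$ behind an oracle, since the learner reads every inequality.

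\runin{A hidden chain.} We build a polytope that lies close to the convex hull of the prefixes of one secret sparse vector. An unbounded learner recovers this vector and has little left to learn. The adversary reveals its entries from left to right, and an efficient learner cannot predict the next sign.

\runin{Encrypted implications.} To keep the polytope small, a point that uses later entries of the secret must be forced to agree with all earlier entries. We write these implications as linear inequalities whose coefficients come from planted clique instances. The inequalities bind every feasible point, fractional or not, yet they do not reveal what they imply.

\runin{Recursion.} Each instance also admits a small set of spurious solutions. We arrange the instances in a tree, so that the spurious solutions of a node are scaled by those of its parent. This gives the sharp exponent.

\subsection{Main Contributions}
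Our main result, Theorem~\ref{thm:main}, is a regret lower bound for all polynomial-time algorithms on structures given by linear programs. It assumes the planted clique conjecture. Its exponent matches the better of two simple algorithms (Theorem~\ref{thm:upper}), for every polynomial relation between the number of tasks, their dimension and the minimax regret. Theorem~\ref{thm:np} gives an unbounded gap from a worst-case assumption. Theorem~\ref{thm:sym} shows that two-sided constraints are tractable. To our knowledge, these are the first computational lower bounds on regret against a comparator set given by an explicit linear program.

\section{Preliminaries}
\subsection{The Model and Protocol}
\runin{Tasks.} There are $K$ tasks. The parameter $w_z$ of task $z$ lies in the Euclidean unit ball of $\R^d$, and $S\subseteq\R^{Kd}$ is the product of these balls. Norms are Euclidean, and $\ball$ is the unit ball of the ambient space.

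\runin{Online protocol.} In round $t$, the algorithm sees a task $z^t$ and predicts a vector $w^t$ in the unit ball of $\R^d$. It then suffers a convex $1$-Lipschitz loss $l^t(w^t)$ and observes a subgradient. Tasks and losses are fixed in advance but unknown. Communication is free, and predictions need not satisfy the constraints. Both allowances only strengthen our lower bounds.

\subsection{Relationship of the tasks}
A \emph{structure} is a nonempty compact convex set $S^*\subseteq S$. A \emph{linear structure} is one given as $\{w:\exists x,\ Aw+A'x\le b\}$, with explicit rational $A,A',b$. Linear optimization and weighted projection over such a set take polynomial time.

\subsection{Objective}
The regret is $\sum_{t\le T}l^t(w^t)-\min_{w\in S^*}\sum_{t\le T}l^t(w_{z^t})$. Let $R^*_T(S^*)$ be the minimax expected regret over all algorithms, and let
\[
D(S^*)=\sup_{T\ge1}R^*_T(S^*)^2/T .
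\]
This is an effective number of tasks. It is of order $K$ for unrelated tasks and of order $1$ for identical tasks.

An algorithm is \emph{efficient} if, given the description of $S^*$, it runs in time polynomial in $T$ and the length of that description. In our lower bounds it may be randomized and non-uniform.

Let $G(\nu)$ be the uniformly random graph on $\nu$ vertices. Let $G(\nu,j)$ be the same graph with a clique added on $j$ random vertices. We use the usual non-uniform form of the conjecture that originates with \citet{jerrum} and \citet{kucera}.

\begin{conjecture}[Planted clique]\label{conj}
Fix $\zeta<1/2$ and a polynomial $s$. For all large $\nu$ and all $j\le\nu^\zeta$, no circuit of size $s(\nu)$ has acceptance probabilities on $G(\nu)$ and $G(\nu,j)$ that differ by $1/2$ or more.
\end{conjecture}

\section{Methodology}
We begin with what efficient algorithms can do, and then construct structures on which they can do no better.

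\subsection{Efficient Baselines}
Independent gradient descent has regret at most $3\sqrt{TK}$ \citep[Theorem~2]{hirnschall}. The second baseline follows the leader over $S^*$ under a Gaussian perturbation \citep{kalai,smoothing}. Its regret is the geometric mean of $\sqrt{TD}$ and $\sqrt{TKd}$. The analysis is standard, and \citet{syrgkanis} and \citet{haghtalab} have bounds of the same form for finite and binary classes.

\begin{theorem}\label{thm:upper}
There is an efficient algorithm that, given a linear structure and a number $D\ge\max\{1,D(S^*)\}$, has expected regret at most
\[
3\sqrt T\,\min\{K^{1/2},(DKd)^{1/4}\}.
\]
\end{theorem}

\subsection{Specification of a Lock}
A \emph{lock} with parameters $(N,q)$ has a secret set $C\subseteq[N]$, which contains each element independently with probability $q$. An \emph{unmarked} row is a uniform vector in $\{\pm1\}^N$. A \emph{marked} row is a uniform vector whose entries in $C$ are overwritten by $+1$. A \emph{source} row is marked with probability $q$ and unmarked otherwise. The lock displays:
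\begin{itemize}
\item at most $N$ \emph{public rows}, which are source rows;
\item polynomially many \emph{tables} of $R$ rows each. A prescribed set $I$ of tables is \emph{on}, and the others are \emph{off}. Each table that is on has $\lfloor N/|I|\rfloor$ source rows at uniformly random positions. All other table rows are unmarked.
\end{itemize}
All random choices are independent. The sets $C$ and $I$ and the marks are not displayed. For large $R$, efficient algorithms learn almost nothing about $I$ (Lemma~\ref{lem:lock}).

A \emph{key} is a nonnegative vector $p$ indexed by the pairs $i<j$ in $[N]$. For a row $b$, we write
\[
b\circ p=\sum_{i<j}b_ib_jp_{ij},
\]
which is linear in $p$. The \emph{correct key} $p^*$ is the uniform distribution on the pairs inside $C$ (or zero if $|C|<2$). Thus $b\circ p^*$ equals $1$ on marked rows and is small on unmarked rows. Let $\theta(p)$ be the mass that $p$ puts on the pairs inside $C$.

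\subsection{The Hidden Chain}\label{sec:chain}
\subsubsection{High-level Overview}
The coordinates are the leaves of a tree. Every node has a mass, and every internal node has a small lock and a large lock. A node can pass substantial mass to many children only by using the correct key of its small lock. Doing so forces it to use the correct key of its large lock. This in turn forces everything to its left towards the planted solution. The small lock is close to the planted clique threshold, which keeps the number of leaves small. The large lock makes the forcing precise.

\subsubsection{Tree and Local Constraints}
Fix $\delta\in(0,1/10]$ and an integer $\kappa\ge1$. For large $n$, set
\begin{gather*}
H=\lceil1/\delta\rceil,\quad N=\lfloor n^{1/H}\rfloor,\quad k=\lfloor N^{1/2-\delta}\rfloor,\quad \Lambda=\lceil N^\delta\rceil,\\
k_0=\lfloor k^2/10\rfloor,\quad \tau=\Lambda/k,\quad \eta=n^{-2},\quad R=10^6n^{2\kappa+32}.
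\end{gather*}
Take the complete $N$-ary tree of depth $H$, and number its leaves $1,\dots,N^H$ from left to right. Node $a$ is \emph{left of} node $v$, and $v$ is \emph{right of} $a$, if every leaf of the subtree of $a$ precedes every leaf of the subtree of $v$. Each leaf $i$ gets an independent uniform sign $y_i$. Each internal node $v$ gets two fresh locks:
\begin{itemize}
\item a \emph{small lock} with parameters $(N,k/N)$ and one public row $b_c$ for each child $c$;
\item a \emph{large lock} with parameters $(n^{24},n^{-16})$ and $\lceil n^{16}k/\Lambda\rceil$ public rows.
\end{itemize}
The root is \emph{true}. A child $c$ is true if its parent is true and $b_c$ is marked. All other nodes are \emph{false}. The secret vector $u\in\R^n$ has $u_i=y_i$ at true leaves and is zero elsewhere.

Every node $v$ has a variable $m_v$, its mass, and we require $m_{\rm root}\le1$. The \emph{local variables} of a leaf are $x_i=(m_i,w_i)$. Those of an internal node are $x_v=(m_v,p_v,(m_c)_c)$, where $p_v$ is a key for the small lock and $c$ ranges over the children. The \emph{local constraints} are
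\begin{align}
&-m_i\le w_i\le m_i &&\text{at a leaf }i, \tag{L0}\\
&0\le (p_v)_{ij}\le m_v/k_0,\qquad \textstyle\sum_{i<j}(p_v)_{ij}=m_v&&\text{at an internal node }v, \tag{L1}\\
&0\le m_c\le m_v,\qquad m_c\le b_c\circ p_v+\tau m_v&&\text{at an internal node }v. \tag{L2}
\end{align}
These constraints are homogeneous. We list those of node $a$ as $s_r(x_a)\ge0$, with linear forms $s_r$.

The \emph{planted values} are $x_i^*=(1,y_i)$ and $x_v^*=(1,p_v^*,(\mathbf 1\{b_c\text{ marked}\})_c)$. Let $\mathcal A$ be the set of nonnegative values that a slack $s_r(x_a^*)$ can take, over all outcomes. A slack is determined by $|C|$, the sum of one row over $C$, and $O(1)$ further bits. So $\mathcal A$ is a fixed, easily listed set of $O(N^2)$ rationals.

\subsubsection{Encrypted Constraints}
Each internal node $v$ also has a key $p'_v\ge0$ for its large lock, with entries summing to $m_v$.

The small lock of $v$ has one table for each public row $b'$ of the large lock. This table is on exactly when $b'$ is marked. For each row $b$ of the table, we require
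\begin{equation}
m_v-b'\circ p'_v\le(1+3\tau)(m_v-b\circ p_v). \tag{G1}
\end{equation}

The large lock of $v$ has one table for each triple $(a,r,\alpha)$, where $a$ is a node left of $v$, $r$ indexes a local constraint of $a$, and $\alpha\in\mathcal A$. It has one more table, named $\bot$. If $v$ is true, the tables that are on are those named $(a,r,s_r(x_a^*))$ with $a$ true. If $v$ is false, only $\bot$ is on. We require
\begin{align}
s_r(x_a)&\ge\alpha\,(b\circ p'_v-\eta)&&\text{for each row $b$ of table }(a,r,\alpha), \tag{G2}\\
0&\ge b\circ p'_v-\eta&&\text{for each row $b$ of table }\bot. \tag{G3}
\end{align}
Constraints (G1)--(G3) are imposed for all tables, on or off, so they depend only on what the locks display.

Set $w_i=0$ for $N^H<i\le n$, and let $\cP$ be the set of $w\in\R^n$ that extend to a feasible point. We also write $\cP$ for this description, whose length is polynomial in $n$. In every outcome, $0\in\cP\subseteq[-1,1]^n$. Let $u_{<i}$ be $u$ with the entries from $i$ onwards set to zero, and let $M=\lceil\frac23n^{1/2-\delta}\rceil$.

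\begin{proposition}\label{prop}
With probability $1-n^{-\omega(1)}$,
\begin{itemize}
\item[(a)] $u\in\cP$, and $u$ has between $M$ and $2M$ nonzero entries;
\item[(b)] $\cP\subseteq\mathrm{conv}\{u_{<1},\dots,u_{<n+1}\}+n^{3\delta}\ball$.
\end{itemize}
Under Conjecture~\ref{conj}, the following also holds for every polynomial $s$ and all large $n$.
\begin{itemize}
\item[(c)] For every $i$ and every randomized circuit $f$ of size $s(n)$ with values in $[-1,1]$, we have $|\E[u_i\,f(\cP,u_{<i})]|\le n^{-\kappa-2}$.
\end{itemize}
\end{proposition}

\subsubsection{Remarks}
The arbitrary order of tasks is essential. The positions of later true leaves open the later locks, and these determine the earlier signs. This agrees with the fact that near-optimal regret is efficiently attainable when the instances are known in advance \citep{rounding}.

\section{Theoretical Guarantees}
All proofs are in the Appendix.

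\subsection{Generic Bounds}
The parameter $J$ below sets the effective number of tasks.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Fix $\epsilon>0$, an integer $\kappa\ge1$ and an efficient algorithm. Let $J$ divide $K$, let $n=Kd/J$ be sufficiently large, and let $Kd\le T\le n^\kappa$. Then there are a linear structure with
\[
D(S^*)\le9J\ln n
\]
and a sequence of $T$ tasks and linear losses on which the expected regret of the algorithm is at least
\[
\tfrac1{10}\sqrt T\,\min\{K^{1/2},\ (JKd)^{1/4}n^{-\epsilon}\}.
\]
The description length of $S^*$ is bounded by a polynomial in $n$ that depends only on $\epsilon$ and $\kappa$.
\end{theorem}

Thus the exponent of Theorem~\ref{thm:upper} is optimal whenever $D=K^{a}$ and $d=K^{b}$, for fixed $a\in(0,1]$ and $b\ge0$. The case $J=1$ gives the following two consequences. Each holds for every efficient algorithm, every polynomially bounded $T\ge Kd$, and all large $K$.

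\begin{corollary}[No benefit for vector tasks]\label{cor:vec}
Assume Conjecture~\ref{conj}, and let $d=\lceil K^{1+\epsilon}\rceil$ with $\epsilon>0$. There is a linear structure with minimax regret $O(\sqrt{T\log K})$ on which the algorithm has worst-case expected regret at least $\sqrt{TK}/10$.
\end{corollary}

So even among structures that make $K$ tasks nearly as easy as one, the bound $3\sqrt{TK}$ of \citet{hirnschall} is within a factor $30$ of the best efficient guarantee.

\begin{corollary}[Half the exponent for scalar tasks]\label{cor:scalar}
Assume Conjecture~\ref{conj}, and let $d=1$ and $\epsilon>0$. There is a linear structure with minimax regret $O(\sqrt{T\log K})$ on which the algorithm has worst-case expected regret at least $\sqrt T K^{1/4-\epsilon}$.
\end{corollary}

On these structures, Theorem~\ref{thm:upper} gives regret $O(\sqrt T(K\log K)^{1/4})$.

\subsection{Bounds from a Worst-Case Assumption}
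If $K$ is constant and $d$ grows, no average-case assumption is needed.

\begin{theorem}\label{thm:np}
Fix a perfect square $K$ and a horizon $T\ge K$. Suppose that an efficient algorithm has worst-case expected regret at most $\sqrt{TK}/4$ on every linear structure with $K$ tasks, of any dimension, that has $D(S^*)\le64\sqrt K$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

This excludes a ratio of $K^{1/4}/32$ to the minimax regret. Since $K$ is arbitrary, it excludes every constant ratio.

\subsection{Bounds for Specific Settings}
Call a structure \emph{two-sided} if it is given as $\{Wx:\norm{A_ix}\le1\ \forall i\in[m]\}$, with matrices $W,A_i$ such that $\sum_iA_i^\top A_i$ is invertible. This covers shared parameters and bounded differences. Let $W_z$ be the rows of $W$ that belong to task $z$.

\begin{theorem}\label{thm:sym}
For a two-sided structure, a semidefinite program of polynomial size yields a matrix $Q$ with the following property. For $T\ge2Kd$, gradient descent on $x$, with preconditioner $Q^{-1}$ and $Q$-weighted projections, has regret $O(\sqrt{\log 2m})\cdot R^*_T(S^*)$.
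\end{theorem}

\section{Related Work}
\runin{Online multi-task learning.} Efficient algorithms are known for particular relationships, such as quadratic couplings \citep{cavallanti,mtomd} and constraints of Markovian form \citep{lugosi}. \citet{hirnschall} allow any convex set. Our results show that algorithms of that generality cannot be both efficient and near-optimal.

\runin{Optimal regularizers.} \citet{gatmiry} compute a constant-factor optimal regularizer for symmetric action and loss sets, in time exponential in the dimension. They also show that verifying strong convexity is hard. That leaves open whether some other efficient algorithm attains the optimal regret. The proof of Theorem~\ref{thm:sym} is a factorization argument in the style of \citet{kwapien}. \citet{javanmard} have a related result for statistical estimation over symmetric polytopes.

\runin{Oracle models.} \citet{hazankoren} separate online learning from optimization when the class is a black box. \citet{haghtalab} prove a fourth-root lower bound for smoothed adversaries, for algorithms with a small running time. \citet{attias} and \citet{wu} study oracle complexity in the transductive setting. Oracle bounds do not apply to a learner that can read the constraints.

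\runin{Computational hardness.} \citet{awasthi} use planted problems to prove regret lower bounds, and \citet{daskalakis} use NP-hardness. In both, finding the best comparator is itself hard. The idea that later examples should reveal earlier labels comes from the separation of PAC and mistake-bound learning by \citet{blum}. Our construction makes this idea survive convexity, where every fractional solution is a legal comparator. Lemma~\ref{lem:rare} is a hardness amplification of the kind developed by \citet{hirahara} and \citet{nagda}; we include a proof.

\section{Conclusions}
Under the planted clique conjecture, we determined the exponent of the regret that efficient coordination can guarantee on linear structures. The better of independent learning and a perturbed leader attains it. The hard structures are artificial and have many more constraints and auxiliary variables than parameters, so they say nothing against algorithms for particular families. Two-sided constraints form one such family. It remains open which one-sided families are tractable, and whether a polynomial gap follows from a worst-case assumption.

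\appendix
\section{Outline of the Supplement}
Appendix~\ref{app:prelim} states the results that we quote, and Appendix~\ref{app:lemmas} proves six lemmas. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:prop} proves Proposition~\ref{prop}, and Appendix~\ref{app:main} derives Theorem~\ref{thm:main} and its corollaries. Appendices~\ref{app:np} and~\ref{app:sym} prove Theorems~\ref{thm:np} and~\ref{thm:sym}.

\section{Preliminaries}\label{app:prelim}
We call the negative of a loss a \emph{gain}. Besides the Chernoff, Hoeffding and Pinsker inequalities, and the usual regret bounds of Hedge and gradient descent, we use four facts.

\runin{(F1) Restricted isometry} (\citealp{rudelson}; \citealp[Theorem~12.31]{foucart}). Let $\Psi\in\{\pm1\}^{r\times\ell}$ have i.i.d.\ rows with $\E\Psi_{1e}\Psi_{1f}=0$ for $e\ne f$. Let $r\ge C_0s\ln^4\ell$, where $C_0$ is an absolute constant. With probability at least $1-\ell^{-\ln^3\ell}$, every $s$-sparse $x$ has $\norm{\Psi x}^2\le2r\norm x^2$. On this event,
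\[
\norm{\Psi x}\le\sqrt{2r/s}\qquad\text{whenever }0\le x_e\le1/s\text{ for all $e$ and }\textstyle\sum_ex_e\le1,
\]
because the vertices of this polytope are $s$-sparse with entries in $\{0,1/s\}$.

\runin{(F2) Shearer's inequality} (see \citealp{gavinsky}). Let $X$ be a random bit string, and let $\Delta(X)$ be its relative entropy from the uniform distribution. If a random set $\sigma$ contains each index with probability at most $\lambda$, then $\E_\sigma\Delta(X_\sigma)\le\lambda\Delta(X)$.

\runin{(F3) Khintchine--Kahane inequalities.} A sum of $B$ independent uniform signs has expected absolute value at least $\sqrt{B/2}$. Let $Y$ be any seminorm of a sum of fixed vectors with independent uniform signs. Then $(\E Y^r)^{1/r}\le C_1\sqrt r\,\E Y$ for all $r\ge1$, where $C_1$ is an absolute constant.

\runin{(F4) Projection games} \citep{almss,raz}. Such a game is a left-regular bipartite graph with, for each edge $ab$, a map $\pi_{ab}$ from labels of the left vertex $a$ to labels of the right vertex $b$. Its value is the largest fraction of these maps that one labeling respects. For each fixed $\gamma>0$, a polynomial-time reduction maps satisfiable formulas to games of value $1$, and unsatisfiable formulas to games of value at most $\gamma$.

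\section{Lemmas}\label{app:lemmas}
Lemmas~\ref{lem:cover} and~\ref{lem:block} concern regret. Lemmas~\ref{lem:sample}--\ref{lem:lock} establish the security of a lock. Lemma~\ref{lem:good} collects the geometric properties of the locks.

\begin{lemma}\label{lem:cover}
Let $S^*\subseteq\mathrm{conv}(X_1\cup\dots\cup X_m)+r\ball$ with $X_j\subseteq S$. Suppose that each $X_j$ has a deterministic algorithm with regret at most $R_0$ on all $1$-Lipschitz linear losses. Then $R_T^*(S^*)\le2(R_0+\sqrt{2T\ln m}+r\sqrt T)$.
\end{lemma}
\begin{proof}
Average the $m$ algorithms with Hedge, and add the prediction of gradient descent on $r\ball$. On $2$-Lipschitz linear losses, the sum $\tilde w$ has the stated regret against $S^*$. To bring it into the unit ball, we follow \citet{cutkosky}. Play the projection $w$ of $\tilde w$. Let $e$ be the unit vector along $\tilde w-w$, or zero if $\tilde w=w$. On seeing the subgradient $g$, report $g+e$. For every $w'$ in the unit ball,
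\[
\ip{g+e}{\tilde w-w'}=\ip g{w-w'}+\ip{g+e}{\tilde w-w}+\ip e{w-w'}\ge\ip g{w-w'}.\qedhere
\]
\end{proof}

A \emph{block} with sign $y$, length $B$ and unit direction $g\in\R^d$ consists of $B$ rounds of one task, with losses $-\xi_s\ip gw$. Here $\xi\in\{\pm1\}^B$ is uniform, conditioned on its majority being $y$. Ties are broken by $\xi_1$.

\begin{lemma}\label{lem:block}
In a block, a fixed $w$ with $y\ip gw\ge0$ has expected gain at least $y\ip gw\sqrt{B/2}$. Given its state at the start of the block, an algorithm has expected gain $yF$, where $F\in[-B,B]$ is its expected gain for the sign $+1$.
\end{lemma}
\begin{proof}
The first claim is (F3). For the second, an even mixture of the two signs makes $\xi$ uniform, and then every algorithm has expected gain zero.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $X$ be a uniform bit string, and let $A$ be an event of probability $\pi>0$. Let $\sigma$ be a random tuple of distinct indices, of fixed length and independent of $(X,A)$. Suppose that $\sigma$ contains each index with probability at most $\lambda$. Then
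\[
\E\big|\Pr(A\mid X_\sigma)-\pi\big|\le\pi\sqrt{2\lambda\ln(1/\pi)}\le\sqrt\lambda,
\]
where $X_\sigma$ is the string of selected bits, without their indices.
\end{lemma}
\begin{proof}
Given $A$, the string $X$ has relative entropy at most $\ln(1/\pi)$ from uniform. By (F2) and convexity, the string $X_\sigma$ given $A$ has relative entropy at most $\lambda\ln(1/\pi)$ from uniform. By Bayes' rule, the left side equals $\pi$ times the $\ell_1$ distance between these two laws. Apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:rare}
Assume Conjecture~\ref{conj}, and let $q\nu\le\nu^\zeta$ with $\zeta<1/2$ fixed. Consider randomized circuits of polynomial size. Let $P_0$ be the acceptance probability on $G(\nu)$. Let $P_1$ be the acceptance probability when each vertex joins a planted clique independently with probability $q$. Then $P_1\le100P_0+\nu^{-\omega(1)}$.
\end{lemma}
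\begin{proof}
We may take $\zeta>0$. Suppose that $P_1\ge100P_0+\nu^{-c}$ for some $c$ and infinitely many $\nu$. We may assume that the circuit first permutes the vertices at random. The clique exceeds $6\nu^\zeta$ vertices with probability $\nu^{-\omega(1)}$. So for some $j\le6\nu^\zeta$, the circuit accepts $G(\nu,j)$ with probability $\pi\ge P_1/2$. In particular, $\pi\ge50P_0$ and $\ln(1/\pi)=O(\ln\nu)$.

Let $\nu'=\lceil\nu/\ln^2\nu\rceil$. Given a graph $G'$ on $\nu'$ vertices, embed it into $\nu$ vertices and fill in all other pairs at random. Let $g(G')$ be the probability that the circuit accepts the result. It does not depend on the embedding or on the labeling of $G'$.

If $G'\sim G(\nu')$, then $\E g=P_0$, so $\Pr(g\ge\pi/4)\le0.08$.

Now let $G'\sim G(\nu',j)$. We may take its clique to be $[j]$, and use an embedding that fixes $[j]$ and is uniform otherwise. Let $X$ record the pairs of the large graph that are not inside $[j]$, and let $\sigma$ list those that come from $G'$. Then $X$ is uniform and independent of $\sigma$, and $X_\sigma$ encodes $G'$. Each such pair has an endpoint outside $[j]$, so it lies in $\sigma$ with probability at most $\nu'/\nu$. Lemma~\ref{lem:sample} gives $\E|g-\pi|=o(\pi)$. Hence $g\ge3\pi/4$ with probability $1-o(1)$.

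Estimating $g$ from polynomially many runs therefore distinguishes $G(\nu')$ from $G(\nu',j)$ with advantage $0.9$. Since $j\le(\nu')^{\zeta'}$ for a fixed $\zeta'<1/2$, this contradicts the conjecture.
\end{proof}

\begin{lemma}\label{lem:lock}
Assume Conjecture~\ref{conj}. Consider locks with $qN\le N^\zeta$, where $\zeta<1/2$ is fixed. Let $1/\gamma$ and $R\ge10^6N/\gamma^2$ be polynomially bounded in $N$, and fix a polynomial size bound for circuits. For all large $N$ and every $I$, turning all tables off changes the acceptance probability of any such circuit by less than $\gamma$.
\end{lemma}
\begin{proof}
Suppose not, for infinitely many $N$. Given a graph on $3N$ vertices, use the first $N$ vertices as columns. Every other vertex gives a row, with $+1$ for an edge and $-1$ for a non-edge. Take the public rows from the second group of $N$ vertices. Let $F_1$ be the acceptance probability, given the graph, when the source rows of the tables in $I$ are taken from the third group. There are enough rows for this. Let $F_0$ be the acceptance probability when all table rows are fresh and uniform.

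Suppose that each vertex joins a clique with probability $q$. Then these two experiments are exactly the lock and the lock with all tables off. So $\E|F_1-F_0|\ge\gamma$.

Suppose instead that the graph is uniform, and fix the public rows. In the first experiment the tables form a uniform string $X$, and the rows taken from the third group form $X_\sigma$. Each index lies in $\sigma$ with probability at most $N/R$. Lemma~\ref{lem:sample} gives $\E|F_1-F_0|\le\sqrt{N/R}\le\gamma/1000$.

Estimate $|F_1-F_0|$ by sampling, with expected error at most $\gamma/1000$, and accept with probability equal to the estimate. This test has $P_1\ge0.999\gamma$ and $P_0\le0.002\gamma$, which contradicts Lemma~\ref{lem:rare}.
\end{proof}

Return to the construction of Section~\ref{sec:chain}, and put $\rho=\Lambda/\sqrt k$. For large $n$, we have $\eta\le\tau\le\rho\le1/100$. Call a nonempty family of rows of a lock \emph{$\lambda$-balanced} if every key $p$, of total mass $m$, satisfies
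\begin{equation}\label{eq:bal}
(1-\lambda)(m-\theta(p))\le\operatorname{average}_b\,(m-b\circ p)\le(1+\lambda)(m-\theta(p)).
\end{equation}

\begin{lemma}\label{lem:good}
With probability $1-n^{-\omega(1)}$, the following hold at every internal node.
\begin{itemize}
\item[(i)] The small lock has $k/2\le|C|\le2k$, and $(1\pm N^{-1/10})k$ marked public rows.
\item[(ii)] Every unmarked row has $|b\circ p^*|\le\tau$ in the small lock, and $|b\circ p^*|\le\eta$ in the large lock.
\item[(iii)] The marked public rows of the large lock are $\rho$-balanced. Each small-lock table that is on has a marked row, and the first marked rows of these tables form a $\rho$-balanced family. In each large-lock table that is on, the marked rows are $\eta$-balanced.
\item[(iv)] Every solution $(m,p,(m_c)_c)$ of (L1) and (L2) has $\norm{(m_c)_c}\le\sqrt{2k}\,\theta(p)+3\Lambda^2m$.
\end{itemize}
\end{lemma}
\begin{proof}
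There are polynomially many events below, and each fails with probability $n^{-\omega(1)}$.

Chernoff bounds give (i). They also show that the large lock has $|C|\ge n^8/2$, and between $k/(2\Lambda)$ and $2k/\Lambda$ marked public rows. A small-lock table that is on then has at least $\Lambda/4$ marked rows in expectation, and so has at least one. At most $n^2$ tables of the large lock are on. Each of them has at least $n^6$ marked rows in expectation, and so has at least $n^5$.

For (ii), let $Y$ be the sum of an unmarked row over $C$. Then $b\circ p^*=(Y^2-|C|)/(|C|(|C|-1))$, and $Y^2\le|C|\Lambda/4$ by Hoeffding's inequality. So $|b\circ p^*|\le\Lambda/(4(|C|-1))$, which gives both bounds.

For (iii), note that $m-b\circ p=\sum_{i<j}(1-b_ib_j)p_{ij}$. In a marked row, the pairs inside $C$ contribute zero. For any other pair, the products $b_ib_j$ are independent uniform signs across the rows of a family. Over $\ell$ rows, their average exceeds $\lambda$ in absolute value with probability at most $2e^{-\ell\lambda^2/2}$. In the first two cases $\ell\lambda^2\ge\Lambda/2$, and in the third $\ell\lambda^2\ge n$.

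For (iv), we may take $m=1$ by homogeneity. Let $\tilde b_c$ be the uniform row from which $b_c$ was made, and let $\Psi$ have the rows $(\tilde b_{ci}\tilde b_{cj})_{i<j}$. Since $N/k_0\ge N^{2\delta}$, fact (F1) applies with $s=k_0$. Let $\bar p$ be the restriction of $p$ to the pairs disjoint from $C$. Then $\norm{\Psi p}$ and $\norm{\Psi\bar p}$ are at most $\sqrt{2N/k_0}=O(\Lambda)$. We have
\[
b_c\circ p=\begin{cases}(\Psi p)_c&\text{if $b_c$ is unmarked,}\\
\theta(p)+(\Psi\bar p)_c+\ip{\tilde b_c}{e}&\text{if $b_c$ is marked.}\end{cases}
\]
Here $e_j$ is the mass of $p$ on the pairs that join $j\notin C$ to $C$, and $e_j=0$ for $j\in C$. Thus $\sum_je_j\le1$ and $0\le e_j\le2k/k_0\le1/\lfloor k/25\rfloor$. At most $2k$ rows are marked. Pad their vectors $\tilde b_c$ with fresh uniform rows to a total of $k\Lambda$, and apply (F1) with $s=\lfloor k/25\rfloor$. The terms $\ip{\tilde b_c}e$ then form a vector of norm $O(\sqrt\Lambda)$. Finally, $0\le m_c\le b_c\circ p+\tau$ and $\tau\sqrt N\le2\Lambda^2$. So $\norm{(m_c)_c}\le\sqrt{2k}\,\theta(p)+2\Lambda^2+O(\Lambda)$.
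\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
It remains to attain $3\sqrt T(DKd)^{1/4}$. Let $\xi$ be a standard Gaussian vector in $\R^{Kd}$. Present each of the $Kd$ coordinates $B$ times with independent uniform signs. Every algorithm gains zero in expectation, so the best comparator gains at most $\sqrt{DKdB}$ in expectation. Letting $B\to\infty$ gives $\E\max_{w\in S^*}\ip\xi w\le\sqrt{DKd}$.

Let $\Phi(G)=\E\max_{w\in S^*}\ip{G+\sigma\xi}w$, and let $\hat w$ be the maximizer. Then $\nabla\Phi=\E\hat w$ and $\nabla^2\Phi=\E[\hat w\xi^\top]/\sigma$. If $g$ is supported on one task and $\norm g\le1$, then $g^\top\nabla^2\Phi\,g\le\E|\ip g\xi|/\sigma\le1/\sigma$. View the subgradients $g^t$ as such vectors, and put $G^t=-\sum_{s\le t}g^s$. Taylor's theorem gives
\[
\ip{g^t}{\nabla\Phi(G^{t-1})}\le\Phi(G^{t-1})-\Phi(G^t)+1/(2\sigma).
\]
Sum over $t$, and use $\Phi(G^T)\ge\max_{w\in S^*}\ip{G^T}w$. The vectors $\nabla\Phi(G^{t-1})$ have linearized regret at most $\sigma\sqrt{DKd}+T/(2\sigma)$. For the best $\sigma$, this is $\sqrt{2T}(DKd)^{1/4}$.

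The algorithm plays the active task's part of the average of $T$ independent copies of $\hat w$, each found by linear programming. The expected error is at most $1/\sqrt T$ per round, which adds $\sqrt T$. As $\sqrt2+1<3$, there is room for rounding errors. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
\subsection*{Preparation}
In Steps 1--3 we assume the event of Lemma~\ref{lem:good}. By (i), the number of true leaves is $(1+o(1))k^H=(1+o(1))n^{1/2-\delta}$. This lies between $M$ and $2M$.

\subsection*{Step 1: The planted point is feasible}
Give each true node its planted values and its correct large key. Set all variables of the false nodes to zero. This assigns the masses consistently and gives $w=u$.

Constraint (L0) is clear. Constraint (L1) holds because $\binom{|C|}2\ge k_0$, and (L2) holds by (ii).

At a false node $v$, both sides of (G1) vanish, and the right sides of (G2) and (G3) are at most zero. So these constraints hold.

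Let $v$ be true. If $b'$ is marked, the left side of (G1) is zero and the right side is nonnegative. If $b'$ is unmarked, its table is off. The left side is then at most $1+\tau$, and the right side is at least $(1+3\tau)(1-\tau)\ge1+\tau$. For a large-lock table that is off, including $\bot$, we have $b\circ p'_v\le\eta$, so its constraints hold. For a table $(a,r,\alpha)$ that is on, we have $s_r(x_a)=\alpha$ and $b\circ p_v'\le1$, so (G2) holds. This proves (a).

\subsection*{Step 2: Every feasible point contains a planted part}
Fix any feasible point. All masses lie in $[0,1]$. For an internal node $v$, write $\theta_v=\theta(p_v)$ and $\theta'_v=\theta(p'_v)$, each computed in its own lock.

Average (G1) over the marked public rows $b'$, pairing each with the first marked row $b$ of its table. By (iii),
\[
(1-\rho)(m_v-\theta'_v)\le(1+3\tau)(1+\rho)(m_v-\theta_v).
\]
Since $\tau\le\rho\le1/100$, this gives $m_v-\theta_v'\le(1+6\rho)(m_v-\theta_v)$, that is,
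\begin{equation}\label{eq:link}
\theta_v\le\theta'_v+6\rho\,(m_v-\theta_v).
\end{equation}

In a large-lock table that is on, the average of $b\circ p_v'$ over the marked rows is at least $\theta_v'-\eta$, by \eqref{eq:bal}. So (G3) and (G2) give
\begin{align}
\theta'_v&\le2\eta&&\text{if $v$ is false},\label{eq:false}\\
s_r(x_a)&\ge(\theta'_v-2\eta)\,s_r(x_a^*)&&\text{for all $r$, if $a,v$ are true and $a$ is left of $v$}.\label{eq:force}
\end{align}
For a true node $a$, define
\[
\beta_a=\max\big(\{0\}\cup\{\theta'_v-2\eta:\ v\text{ is true, internal and right of }a\}\big)\in[0,1].
\]
For a false node, put $\beta_a=0$. By \eqref{eq:force}, at every node $a$ the \emph{remainder} $x_a-\beta_ax_a^*$ satisfies the local constraints. Its mass is $\phi_a=m_a-\beta_a\ge0$.

\subsection*{Step 3: The remainders are small}
Let $v_1,v_2,\dots$ be the true nodes of one depth, from left to right. Then $\beta_{v_j}$ is nonincreasing in $j$. If these nodes are internal, then also $\theta'_{v_j}-2\eta\le\beta_{v_{j-1}}$, where $\beta_{v_0}=1$. Telescoping, and using \eqref{eq:false} for the false nodes, we obtain for each $h<H$
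\begin{equation}\label{eq:tele}
\sum_{v\text{ of depth }h}(\theta'_v-\beta_v)_+\le1+2\eta n\le2.
\end{equation}

Let $v$ be an internal node with a child $c$. We claim that $\phi_c$ is at most the $c$-entry $m_c-\beta_v\mathbf 1\{b_c\text{ marked}\}$ of the remainder of $v$. If $c$ is true, this holds because $\beta_c\ge\beta_v$: every node right of $v$ is right of $c$. If $c$ is false, both quantities equal $m_c$.

The key in the remainder of $v$ is nonnegative, so $\theta_v\ge\beta_v$ and $m_v-\theta_v\le\phi_v$. Apply (iv) to the remainder, and then \eqref{eq:link}:
\begin{align*}
\norm{(\phi_c)_c}&\le\sqrt{2k}\,(\theta_v-\beta_v)+3\Lambda^2\phi_v\\
&\le\sqrt{2k}\,(\theta'_v-\beta_v)_++(6\sqrt2\,\Lambda+3\Lambda^2)\phi_v\\
&\le\sqrt{2k}\,(\theta'_v-\beta_v)_++4\Lambda^2\phi_v .
\end{align*}
Let $F_h$ be the norm of the vector of all $\phi_a$ at depth $h$. The triangle inequality and \eqref{eq:tele} give $F_{h+1}\le3\sqrt k+4\Lambda^2F_h$. Since $F_0\le1$, for large $n$ we get
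\[
F_H\le(4\Lambda^2)^H(1+3\sqrt k)=O(N^{2\delta H+1/4})=O(n^{9\delta/4})\le n^{3\delta}.
\]

At a leaf, the remainder satisfies (L0), so $|w_i-\beta_iu_i|\le\phi_i$. Thus $w$ is within $n^{3\delta}$ of the vector $(\beta_iu_i)_i$. Along the true leaves, the numbers $\beta_i\in[0,1]$ are nonincreasing. That vector is therefore a convex combination of the prefixes of $u$. This proves (b).

\subsection*{Step 4: The next sign is hidden}
This step does not condition on Lemma~\ref{lem:good}. Fix a leaf $i$. Order the nodes in preorder, so that each node precedes its descendants and all nodes right of it. The construction has three properties.
\begin{itemize}
\item Which tables of the large lock of $v$ are on depends only on the signs and small locks of nodes that precede $v$.
\item Which tables of the small lock of $v$ are on depends only on the marks of the public rows of the large lock of $v$.
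\item The pair $(u_{<i},u_i)$ depends on no lock of a node right of $i$.
\end{itemize}
The nodes right of $i$ are exactly those that follow $i$. Process the internal ones from last to first. At each such node $v$, first turn off all tables of the small lock, and then all tables of the large lock.

Consider the moment at which a lock of $v$ is turned off. All tables of later nodes are already off. If the lock is the large one, so are the tables of the small lock of $v$. By the three properties, nothing else in the experiment then depends on this lock's own random choices. Fix all other randomness. This fixes the set $I$ of the lock, and it makes $u_if(\cP,u_{<i})$ a polynomial-size circuit in what the lock displays. Both kinds of lock meet the conditions of Lemma~\ref{lem:lock} with $\gamma=n^{-\kappa-4}$. So the expectation of $u_if(\cP,u_{<i})$ changes by at most $2\gamma$.

The sign $y_i$ enters $\cP$ only through the large locks of nodes right of $i$. Once these are off, $y_i$ is independent of $\cP$, of $u_{<i}$ and of whether $i$ is true, jointly. The expectation is then zero. There are at most $4n$ steps, and $8n\gamma\le n^{-\kappa-2}$. This proves (c). \qed

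\section{Proof of Theorem~\ref{thm:main} and the Corollaries}\label{app:main}
\subsection*{Step 1: The structure}
Let $\delta=\min\{2\epsilon/7,1/10\}$ and $K'=K/J$, so that $n=K'd$. Let $L$ be the least perfect square that is at least $\max\{12M/K',n^{6\delta}\}$. For large $n$ it is at most twice this maximum, so
\begin{equation}\label{eq:ML}
M/L\ge\tfrac1{24}\min\{K',n^{1/2-7\delta}\}.
\end{equation}
Draw $(\cP,u)$. Identify $[n]$ with the coordinates of $K'$ tasks by an independent uniform bijection, and put
\[
S_0=\{w/\sqrt L:\ w\in\cP,\ \norm{w_z}_1\le L\text{ for every task }z\}.
\]
Since $\cP\subseteq[-1,1]^n$, each task's parameter has norm at most one. So $S_0$ is a linear structure in every outcome. Let $S^*$ be the product of $J$ independent copies, on disjoint groups of tasks.

Given Proposition~\ref{prop}(a), the number of true leaves in one task is hypergeometric with mean at most $2M/K'\le L/6$. It exceeds $L$ with probability at most $2^{-L}$. Let $\mathcal E$ be the event that every copy satisfies (a) and (b), and that no task has more than $L$ true leaves. Since $K\le n^\kappa$, we have $\Pr(\mathcal E)=1-n^{-\omega(1)}$. On $\mathcal E$, the concatenation of the vectors $u/\sqrt L$ lies in $S^*$.

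\subsection*{Step 2: The minimax regret}
On $\mathcal E$, each copy of $S_0$ is within distance $n^{3\delta}/\sqrt L\le1$ of the convex hull of its $n+1$ scaled prefixes. So $S^*$ is within distance $\sqrt J$ of the convex hull of $(n+1)^J$ points of $S$. Lemma~\ref{lem:cover} with $R_0=0$ gives, for large $n$,
\[
D(S^*)\le4J\big(\sqrt{2\ln(n+1)}+1\big)^2\le9J\ln n.
\]

\subsection*{Step 3: The regret of an efficient algorithm}
Let $B=\lfloor T/(JM)\rfloor\ge T/(2JM)$. The adversary handles the copies in turn. In each copy it takes the first $M$ true leaves from left to right, or all of them if there are fewer. For leaf $i$, it plays a block of length $B$ with sign $y_i$, in the direction of coordinate $i$. Any remaining rounds have zero loss.

On $\mathcal E$, Lemma~\ref{lem:block} and \eqref{eq:ML} show that the planted comparator has expected gain at least
\[
JM\sqrt{\frac B{2L}}\ge\frac12\sqrt{\frac{TJM}L}\ge\frac{\sqrt T}{2\sqrt{24}}\min\{K^{1/2},(JKd)^{1/4}n^{-\epsilon}\}.
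\]

Now fix a copy and a leaf $i$, and define $f(\cP,u_{<i})$ as follows. If $u_{<i}$ has $M$ or more nonzero entries, output zero. Otherwise, sample the bijection and the other copies, and simulate the algorithm on all earlier blocks. Then run it on a block with sign $+1$ at coordinate $i$, and output its gain in that block divided by $B$. This is a randomized circuit of polynomial size. By Lemma~\ref{lem:block}, the algorithm's expected gain at this leaf is $B\,\E[u_if(\cP,u_{<i})]$. By Proposition~\ref{prop}(c), its total expected gain is at most $JnB\,n^{-\kappa-2}\le1/n$.

\subsection*{Step 4: Combination}
Gains are at most $T\le n^\kappa$ in absolute value. So the algorithm's expected gain is still $o(1)$ when conditioned on $\mathcal E$. Since $2\sqrt{24}<10$, its expected regret given $\mathcal E$ exceeds the bound of the theorem. Hence some outcome in $\mathcal E$, together with some loss sequence, attains that bound.

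For the corollaries, take $J=1$ and apply the theorem with a sufficiently small $\epsilon'$ in place of $\epsilon$. If $d\ge K^{1+\epsilon}$, then $n^{1/4-\epsilon'}\ge K^{1/2}$. If $d=1$, then $K^{1/4-\epsilon'}/10\ge K^{1/4-\epsilon}$ for large $K$. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}
\subsection*{Preparation}
Following \citet{bellare} and \citet{brieden}, we map a formula $\varphi$ to a polytope $Q(\varphi)$ with $0\in Q(\varphi)\subseteq\ball$. It contains a unit vector if $\varphi$ is satisfiable, and it lies in $K^{-1/2}\ball$ otherwise.

Apply (F4) with $\gamma=1/K$. By duplication, we may assume that the number $\ell$ of left vertices is a perfect square. Give every vertex a nonnegative measure $\mu$ on its labels, all with the same total mass, which is at most one. Require that $\pi_{ab}$ carries $\mu_a$ to $\mu_b$ on every edge. Let $Q(\varphi)$ consist of the vectors $(\mu_a)_{a\text{ left}}/\sqrt\ell$.

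A perfect labeling gives a unit vector. Conversely, scale a nonzero solution to mass one and draw all labels independently. Edge $ab$ is respected with probability $\norm{\mu_b}^2\ge\norm{\mu_a}^2$. So the value of the game is at least the squared norm of any point of $Q(\varphi)$.

\subsection*{Step 1: The structure}
A \emph{pair} consists of formulas $\varphi^{+1},\varphi^{-1}$ of which exactly one is satisfiable. Its \emph{sign} is the index of that formula. Write $K=k^2$, index the tasks by $(j,l)\in[k]^2$, and assign to each task a pair, with sign $y_{jl}$. For $b\in\{\pm1\}^K$, let
\[
Q_j^b=Q\Big(\bigwedge_{i<j,\ l\le k}\varphi_{il}^{b_{il}}\Big),\qquad
S^b=\{w:\ w_{jl}=b_{jl}v_j\text{ with }v_j\in Q_j^b\}.
\]
Pad all vectors with zeros to a common dimension. Let $S^*=\mathrm{conv}\bigcup_bS^b$. Since $K$ is constant, a linear description of $S^*$ can be computed from the pairs in polynomial time \citep{balas}.

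\subsection*{Step 2: The minimax regret}
Let $j(b)$ be the first $j$ with $b_{jl}\ne y_{jl}$ for some $l$, or $k$ if there is none. For $j>j(b)$ the conjunction is unsatisfiable, so $\norm{v_j}\le K^{-1/2}$. Hence $S^b\subseteq X^b+\ball$, where $X^b$ allows $w_{jl}=b_{jl}v_j$ with any $\norm{v_j}\le1$ for $j\le j(b)$, and has $w_{jl}=0$ otherwise.

There are at most $k2^k$ distinct sets $X^b$. On each, gradient descent on $(v_j)_j$ has regret at most $\sqrt{Tk}$. Lemma~\ref{lem:cover} gives $D(S^*)\le4(\sqrt k+\sqrt{2\ln(k2^k)}+1)^2\le64k$.

\subsection*{Step 3: Low regret decides satisfiability}
Choose a rational unit vector $v_j^*\in Q_j^y$ that depends only on the pairs $(i,l)$ with $i<j$. Present the tasks in lexicographic order. Task $(j,l)$ gets a block of length $B=\lfloor T/K\rfloor$, sign $y_{jl}$ and direction $v_j^*$. By Lemma~\ref{lem:block}, the comparator $(y_{jl}v_j^*)_{jl}$ has expected gain at least $K\sqrt{B/2}\ge\sqrt{TK}/2$. So the algorithm has expected gain at least $\sqrt{TK}/4$.

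Take any distribution on pairs of length at most $\nu$, and draw the $K$ pairs independently from it. For some task, and some fixing of the other pairs, the expected gain in that task's block is at least $\frac14\sqrt{T/K}$. Hardwire the other pairs, their signs, and the directions up to and including this block. None of these depends on the remaining pair. Simulate the algorithm with sign $+1$ in this block, and output its gain divided by $B$. By Lemma~\ref{lem:block}, and after fixing the random bits, we obtain a polynomial-size circuit $f$ with values in $[-1,1]$ and $\E[yf]\ge\frac14\sqrt{K/T}$.

The distribution was arbitrary. By the minimax theorem, a mixture of such circuits has this correlation on every pair. By Hoeffding's inequality and a union bound, an average of $O(\nu)$ of them has the correct sign on every pair of length at most $\nu$.

We finish by self-reduction, as for P-selective sets \citep{ko}. Given a formula, fix its variables one at a time. At each step, apply the averaged circuit to the two restrictions and keep the one it selects. This preserves satisfiability, so the final assignment decides the formula. \qed

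\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
\subsection*{Step 1: The weights}
Let
\[
V=\min\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ \ Q=\sum_i\lambda_iA_i^\top A_i\succeq W_z^\top W_z\ \ \forall z\Big\}.
\]
If $V=0$, then $S^*=\{0\}$. Otherwise, take a feasible $\lambda>0$ with sum at most $2V$. Every admissible $x$ has $x^\top Qx\le2V$, and every gradient $W_z^\top g$ has $Q^{-1}$-norm at most one. So gradient descent from zero, in the norm given by $Q$, has regret at most $\sqrt{2TV}$.

\subsection*{Step 2: A matching adversary}
The program is strictly feasible. By duality, there are matrices $Y_z\succeq0$ with
\[
\sum_z\operatorname{tr}(W_zY_zW_z^\top)=V,\qquad\sum_z\operatorname{tr}(A_iY_zA_i^\top)\le1\quad\forall i.
\]
Apply $Y_z^{1/2}$ to the right singular vectors of $W_zY_z^{1/2}$ that have nonzero singular values. Over all $z$, this gives at most $Kd$ vectors $h_j$, each with a task $z_j$. With $a_j=\norm{W_{z_j}h_j}$, they satisfy $\sum_ja_j^2=V$ and $\sum_j\norm{A_ih_j}^2\le1$ for all $i$.

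For each $j$, play $T_j=\lceil Ta_j^2/(2V)\rceil$ rounds of task $z_j$, in the direction $W_{z_j}h_j/a_j$, with independent uniform signs. This takes at most $T/2+Kd\le T$ rounds. Let $\Gamma$ be the gain of the best comparator. Every algorithm gains zero in expectation, so $\E\Gamma\le R_T^*(S^*)$.

Let $y_j$ be the majority of the signs in group $j$, with ties broken by the first sign, and put $h=\sum_jy_jh_j$. Cross terms between groups have mean zero. So the expected gain of $h$ is at least $\sum_ja_j\sqrt{T_j/2}\ge\sqrt{TV}/2$. By homogeneity, the gain of $h$ is at most $\Gamma\max_i\norm{A_ih}$. The Cauchy--Schwarz inequality gives
\[
\tfrac12\sqrt{TV}\le(\E\Gamma^2)^{1/2}\big(\E\max_i\norm{A_ih}^2\big)^{1/2}.
\]
By (F3) with $r=2$, the first factor is $O(R_T^*(S^*))$. Since $\E\norm{A_ih}\le1$, (F3) with $r=2+\ln m$ bounds the second factor by $m^{1/r}C_1\sqrt r=O(\sqrt{\log2m})$. Together with Step~1, this proves the theorem. \qed

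\end{document}
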